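# Semi-Symmetric Tensor PCA for Network Series with Unknown Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-symmetric tensor PCA (SS-TPCA) summarizes $T$ networks on $p$ nodes by a rank-$r$ principal network and a loading vector. The consistency theorem of Weylandt and Michailidis assumes noise that is independent over time and an accurate starting point. We remove both assumptions, lower the required signal, and sharpen the error bounds. Each edge may have its own unknown, non-Gaussian serial dependence, and our polynomial-time estimators track an oracle that is given the generalized least squares filter. For networks without self-loops, we then identify the signal needed for efficient estimation, for every spectrum of the principal network. It is set by the weighted counts of triangles and four-cycles. We give an algorithm that attains minimax rates above this threshold and a matching low-degree lower bound. For $r$ equal eigenvalues, not knowing the dependence costs nothing in statistical rate, but raises the squared computational threshold from $p\sqrt T/r$ to $p\sqrt T/r^{2/3}$.

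## 1 Introduction

Principal components analysis separates signal from noise by comparing variances, so it relies on some knowledge of the noise covariance. For a series of networks, that knowledge is rarely available. Edges persist and drift, each in its own way. Centering, differencing and CUSUM transforms create dependence even where there was none.

Weylandt and Michailidis (2022) extend PCA to network series through the model $\mathcal X=d\,V_*V_*^\top\circ u_*+\mathcal E$. Their main theorem assumes independent $\sigma$-sub-Gaussian entries, a start within a fixed angle of $u_*$, and $d\gtrsim\sigma r\sqrt{pT}$. Up to logarithms, it bounds both $\|\hat u-u_*\|$ and $\|\hat VO-V_*\|/\sqrt r$ by $\sigma r\sqrt{pT}/d$.

Without independence over time, the $T\times T$ Gram matrix of the networks can be useless, because the noise covariance can cancel the signal's contribution to it. We show that the network structure still identifies the signal, through its loops, triangles and four-cycles.

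### 1.1 Selected Background and Related Work

The closest improvement of the original theorem known to us is that of Liu et al. (2023). For one tensor, they obtain errors $\sigma\sqrt{p+T}/d$ from a spectral start, assuming independent entries and equal total variance in every slice. Statistical and computational limits have been established for Tucker models (Zhang and Xia, 2018), multilayer block models (Lei et al., 2023) and common subspace models (Agterberg, 2026). To our knowledge, these analyses also take the noise to be independent between slices. Pantazis et al. (2020) study joint embeddings of correlated networks, and Wang et al. (2026) fit a working correlation between layers.

Our iteration is an alternating projection between a matrix subspace and the low-rank matrices, as in Nakatsukasa et al. (2015). Johnston et al. (2023) find noiseless matrices of fixed rank in generic subspaces. The trace initialization comes from tensor PCA (Hopkins et al., 2016; Anandkumar et al., 2017), and the block completion formula is used by Cai et al. (2016). Triangles and four-cycles are familiar test statistics for a single network or Wishart matrix (Bubeck et al., 2016; Jin et al., 2021; Brennan et al., 2021). We use matrix-valued versions of them to learn a temporal filter.

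Davis et al. (2021) gave evidence that an unknown covariance makes Gaussian clustering computationally harder. Our lower bound uses moment matching (Diakonikolas et al., 2017) within the low-degree method (Kunisky et al., 2019; Mao and Wein, 2021).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_q}$ for Schatten norms. Angles are taken between lines. $H_r(A)$ is a best rank-$r$ approximation of $A$, and $A^+$ is its pseudoinverse.

The series on edge $(i,j)$ is $x_{ij}=x_{ji}=\mathcal X_{ij\cdot}\in\mathbb R^T$. For a block $B=I\times J$ of node pairs, define
$$\mathcal X_B(w)=(\langle x_{ij},w\rangle)_{(i,j)\in B},\qquad \mathcal X_B^\top(L)=\sum_{B}L_{ij}x_{ij},\qquad S_B=p^{-2}\sum_Bx_{ij}x_{ij}^\top .$$
We omit $B$ for the full array. The subscript $ab$ denotes the block $I_a\times I_b$, for the node groups defined in Section 2. For symmetric $A$, the triangle count and the *cycle strength* are
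$$\tau(A)=\sum_{i,j,l\text{ distinct}}A_{ij}A_{jl}A_{li},\qquad \rho(A)=\max\{|\tau(A)|^{1/3},\ (\operatorname{tr}A^4)^{1/4}\}.$$
The positive constants $c,C,K$ depend only on the parameter $\kappa$ of Section 3, and $K$ is taken large relative to the others.

### 1.3 Contributions

There are three main results. Theorem 1 strengthens the original theorem in its own model and extends it to unknown, edge-specific serial dependence. Theorem 2 attains minimax rates without self-loops, for eigenvalues of any sign and any condition number. Theorem 3 shows that the cycle condition of Theorem 2 is necessary for low-degree polynomials, spectrum by spectrum.

Section 2 gives the estimators, Section 3 the theory, and Section 4 the limitations. Full proofs are in the Supplementary Materials.

## 2 Weighted Semi-Symmetric Tensor PCA

SS-TPCA uses a single vector both as the loading and as the filter that combines the slices. Under serial dependence these should differ: the efficient filter is $\Sigma^{-1}u_*$, where $\Sigma$ is the noise covariance. We learn it by regressing the current principal network on the slices.

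**Algorithm 1 (iteration on a block $B$).** Given $L^{(0)}$, repeat for $k=1,2,\dots$
$$w^{(k)}=S_B^{-1}\mathcal X_B^\top(L^{(k-1)}),\qquad L^{(k)}=H_r(\mathcal X_B(w^{(k)})).$$

Both initializations below assign the nodes independently and uniformly to groups $I_1,\dots,I_8$. They use the pre-whitened tensor $\mathcal Y$ with edge series $y_{ij}=S_{15}^{-1/2}x_{ij}$.

### 2.1 Networks with Self-Loops

**Algorithm 2.**

1. Set $w_0=\sum_iy_{ii}$.
2. Apply $H_r$ to each of the diagonal blocks of $\mathcal Y(w_0)$ indexed by $I_1\cup\dots\cup I_4$ and by $I_5\cup\dots\cup I_8$. Let $L^{(0)}$ be the resulting block-diagonal matrix.
3. Run Algorithm 1 on the full array for $k$ steps.
4. Return the projector $\hat P$ onto the $r$ leading singular vectors of $\mathcal X(w^{(k)})$, and $\hat u\propto\mathcal X^\top(L^{(k)})$.

The *unweighted* version replaces every $S_B$ by the identity.

### 2.2 Networks without Self-Loops

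For a matrix $A$ indexed by $I_a\times I_b$ and a third group $I_g$, define the $T\times T$ matrix
$$Q_g(A)=\sum_{i\in I_a,\,j\in I_b,\,l\in I_g}A_{ij}\,y_{il}y_{lj}^\top .$$

**Algorithm 3.**

1. Form $G_{ij}=\sum_{l\in I_3}\langle y_{il},y_{lj}\rangle$ on $I_1\times I_2$, and set $w_0=\mathcal Y_{12}^\top(G)$.
2. Let $v_\triangle$ and $v_\square$ be leading left singular vectors of $Q_5(\mathcal Y_{34}(w_0))$ and $Q_4(G)$, respectively.
3. Among $L=H_r(\mathcal Y_{25}(v))$ for $v\in\{v_\triangle,v_\square\}$, let $L^{(0)}$ maximize $\|\mathcal Y_{25}^\top(L)\|/\|L\|_F$.
4. Run Algorithm 1 on block $25$ for $k$ steps, and set $w=w^{(k)}$.
5. Put $I_0=I_1\cup\dots\cup I_5$. For $a,b\in\{0,6,7,8\}$, choose distinct $a',b'\in\{0,6,7,8\}\setminus\{a,b\}$ and set
$$\hat M_{ab}=\mathcal X_{ab'}(w)\,H_r(\mathcal X_{a'b'}(w))^+\,\mathcal X_{a'b}(w).$$
6. Return the projector $\hat P$ onto the $r$ leading left singular vectors of $\hat M$, and $\hat u\propto\mathcal X_{67}^\top(\hat M_{67})$.

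### 2.3 Algorithmic Concerns

The only inputs besides the data are $r$ and $k$. When $T\le p^2$, the cost is $O(p^2T^2+p^3T)$, plus $O(p^2T+p^3)$ per iteration. The weighted estimators of the principal subspace are unchanged by any invertible linear filtering of the series.

## 3 Consistency of Weighted SS-TPCA

We consider the model
$$x_{ij}=(M_*)_{ij}\,u_*+\varepsilon_{ij},\qquad i\le j. \tag{1}$$
Here $u_*$ is a unit vector, and $M_*$ is symmetric of rank $r$ with smallest nonzero singular value $d$ and range projector $P_*=V_*V_*^\top$. The original model has $M_*=dP_*$. The vectors $\varepsilon_{ij}$ are independent and centered, and satisfy one of the following assumptions.

* **(A)** The average covariance $\Sigma=\binom p2^{-1}\sum_{i<j}\operatorname{Cov}(\varepsilon_{ij})$ is nonsingular, and $\mathbb Ee^{\langle a,\varepsilon_{ij}\rangle}\le e^{\kappa a^\top\Sigma a/2}$ for all $a,i,j$.
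* **(A′)** $\mathbb Ee^{\langle a,\varepsilon_{ij}\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a,i,j$. In this case we set $\Sigma=\sigma^2I$ and $\kappa=1$.

Assumption (A′) contains the original noise assumption. Under (A), $\Sigma$ is unknown and unstructured. Individual edge covariances may be singular and need not commute, so the noise covariance need not be separable.

We measure the signal in noise units:
$$M=(u_*^\top\Sigma^{-1}u_*)^{1/2}M_*,\qquad \delta=(u_*^\top\Sigma^{-1}u_*)^{1/2}d .$$
Whitening by a sample covariance also shrinks a strong signal. We therefore put $\bar M=M/(1+\|M\|_F^2/p^2)^{1/2}$ under (A), and $\bar M=M$ under (A′).

Fix $1\le s\le\sqrt p$, let $T_s=T+s^2$, and take any $k\ge1+\log(1+\|M\|_F)$. The basic signal condition is
$$\delta^2\ge Kp,\qquad \eta^2:=\frac{pr+T}{\|\bar M\|_F^2}\le\frac1K. \tag{2}$$
Let $P_{\rm or}$ project onto the $r$ leading singular vectors of the oracle matrix $\mathcal X(\Sigma^{-1}u_*)$.

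**Theorem 1.** *Suppose $M_*\succeq0$, condition (2) holds, and*
$$\operatorname{tr}(\bar M)\,\|\bar M\|_F/\sqrt r\ \ge\ K(p\sqrt{T_s}+T). \tag{3}$$
*Run Algorithm 2 under (A), or its unweighted version under (A′). With probability at least $1-Ce^{-s}$,*
$$\|\hat P-P_{\rm or}\|_F\le C\eta\frac{\sqrt{pr+T}}{\delta},\qquad \|P_{\rm or}-P_*\|\le C\frac{\sqrt p}{\delta},\qquad\|\hat P-P_*\|\le C\frac{\sqrt p+\eta\sqrt T}{\delta},$$
$$\sin\angle(\hat u,u_*)\le C\frac{\sqrt{\operatorname{tr}\Sigma+(s+\eta^2pr)\|\Sigma\|}}{\|M_*\|_F}.$$
*Under (A′), condition (3) can be dropped if one starts from $L^{(0)}=H_r(\mathcal X(u_0))$ with $\angle(u_0,u_*)\le60^\circ$.*

In the original model, with $s$ fixed, no start is needed once $d^2/\sigma^2\gtrsim p+(p\sqrt T+T)/r$. Both $\|\hat P-P_*\|_F/\sqrt r$ and the loading error are then at most $C\sigma\sqrt{p+T/r}/d$.

Under dependence, weighting gives a further gain. For random-walk noise and a loading that switches on at time $T/2$, we have $(u_*^\top\Sigma u_*)(u_*^\top\Sigma^{-1}u_*)\asymp T$. The oracle matrix then has $\sqrt T$ times the signal-to-noise ratio of $\mathcal X(u_*)$, which is the matrix SS-TPCA would use if it knew $u_*$.

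Most networks have no self-loops. The next result never reads the diagonal. Let $\mu=\max_i(P_*)_{ii}$.

**Theorem 2.** *Suppose (A) and (2) hold, $\mu(s+\log r)\le1/K$, and*
$$\rho(\bar M)^2\ge Kp\sqrt{T_s}. \tag{4}$$
*With probability at least $1-Ce^{-s}$, Algorithm 3 satisfies*
$$\|\hat P-P_*\|\le C\frac{\sqrt p}{\delta},\qquad \sin\angle(\hat u,u_*)\le C\frac{\sqrt{\operatorname{tr}\Sigma+s\|\Sigma\|}}{\|M_*\|_F}.$$
*If step 3 instead searches exhaustively over all $L$ of rank at most $r$, these bounds hold without (4).*

For $M_*\succeq0$, the cycle strength is comparable to $\|\bar M\|_{S_3}$ (Supplement A). The table compares requirements for $M_*=dP_*$, $T\le p^2$ and fixed $s$. Under (A), they apply to $\min(\delta^2,p^2/r)$.

| Result | Noise over time | Start | Required order of $\delta^2$ |
|---|---|---|---|
| Weylandt and Michailidis | independent | assumed | $r^2pT$ |
| Liu et al. | independent | computed | $p+T+p\sqrt T\log T/r$ |
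| Theorem 1 | unknown dependence | computed | $p+p\sqrt T/r$ |
| Theorem 2 (no loops) | unknown dependence | computed | $p+p\sqrt T/r^{2/3}$ |

### 3.1 Computational and Statistical Limits

With Gaussian noise of known covariance, unfolding finds a good start once $\|M\|_F^2\gtrsim p\sqrt T+T$ (Cai and Zhang, 2018). Condition (4) replaces the Frobenius norm by a smaller quantity. We now show that low-degree methods cannot avoid this.

Let $\Theta$ be any nonsingular diagonal $r\times r$ matrix, and put
$$\Lambda=\frac{\Theta}{(1+\|\Theta\|_F^2/p^2)^{1/2}},\qquad\beta=\frac{\|\Lambda\|_F^2}{p^2},\qquad\rho_\Lambda=\max\{|\operatorname{tr}\Lambda^3|^{1/3},(\operatorname{tr}\Lambda^4)^{1/4}\}.$$
Under $\mathbb P$, draw $u_*$ uniformly from the sphere and $\Gamma\in\mathbb R^{p\times r}$ with independent standard Gaussian entries. Then generate (1) with $M_*=\Gamma\Lambda\Gamma^\top/p$ and noise $N(0,I-\beta u_*u_*^\top)$. This model satisfies (A) with $\kappa=1$ and $M=\Gamma\Theta\Gamma^\top/p$. Under $\mathbb Q$, the edge series are independent $N(0,I)$.

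**Theorem 3.** *(i) Suppose $D\le p$ and $q:=3\sqrt D\,\rho_\Lambda^2/(p\sqrt T)\le1/2$. Every polynomial $f$ of degree at most $D$ in the off-diagonal data satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2q\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*(ii) Let $p\to\infty$ with $r=o(p/\log p)$. With $\mathbb P$-probability tending to one, the nonzero eigenvalues of $M$ are $(1+o(1))\Theta_{ll}$, $\mu=o(1/\log p)$, and $\rho(\bar M)=(1+o(1))\rho_\Lambda$.*

*(iii) Suppose in addition to (ii) that $\|\Lambda\|_F^2/(pr+T)\to\infty$. Any rank-$r$ projector estimate with $\mathbb P(\|\hat P-P_*\|\le1/2)\to1$ yields, in polynomial additional time, a test of $\mathbb P$ against $\mathbb Q$ with vanishing errors.*

For polylogarithmic $D$ and $s$, Theorems 2 and 3 match up to logarithmic factors. As an example, take $T=p$ and $r=\sqrt p$ equal eigenvalues. Then $\delta^2\asymp p$ suffices for exhaustive search, and also for unfolding when the covariance is known. With unknown covariance and no loops, the low-degree threshold is $\delta^2\asymp p^{7/6}$. The covariance responsible satisfies $\|\Sigma-I\|=O(p^{-1/3})$, so even vanishing dependence has this effect.

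Standard arguments show that the rates of Theorem 2 are optimal. The restriction $T\lesssim p^2$, which (2) implies under (A), is also necessary.

**Proposition 4.** *Let every edge have $N(0,\Sigma)$ noise, with $p\ge C$ and $r\le p/2$.*

1. *If $M_*=dP_*$, $\delta^2\ge p$, and $\Sigma,u_*$ are known, then $\inf_{\hat P}\sup_{P_*}\mathbb E\|\hat P-P_*\|_F/\sqrt r\ge c\sqrt p/\delta$.*
2. *If $T\ge2$, $\|M_*\|_F^2\ge4\operatorname{tr}\Sigma$, and $\Sigma,M_*$ are known, then $\inf_{\hat u}\sup_{u_*}\mathbb E\sin^2\angle(\hat u,u_*)\ge c\operatorname{tr}\Sigma/\|M_*\|_F^2$.*
3. *If $T>p(p+1)/2$ and $\Sigma$ is unknown, then for every value of $\delta$, $\inf_{\hat P}\sup\Pr(\|\hat P-P_*\|\ge1/2)\ge1/2$.*

### 3.2 Proof Outline

The edges of a cycle carry independent noise. A product around the cycle therefore has no bias from the noise, whatever the serial dependence. This makes one of the two matrices in step 2 of Algorithm 3 nearly rank one.

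The main difficulty in the iteration is that $S_B$ contains the signal and need not be close to $\Sigma$. By the Sherman–Morrison formula, the update has the same direction as one that uses the residual covariance. Only the current estimation error contaminates that matrix, and this gives a contraction.

In the lower bound, Wick's formula expands each Hermite coefficient over circuits. The chosen covariance cancels every circuit of length two. Each remaining circuit of length $j$ has weight at most $(\rho_\Lambda/p)^j$ in absolute value.

## 4 Discussion

Unknown serial dependence leaves the statistical rates of SS-TPCA intact but changes its computational threshold. Several limitations remain. Theorem 3 concerns low-degree polynomials, which give evidence of hardness and not a proof of it (see Jia and Vijayaraghavan, 2026). Its ensemble realizes a prescribed spectrum up to factors $1+o(1)$. We do not claim that (3) is optimal when loops are observed. Finally, we assume one factor of known rank and independence between edges, and a bounded $\kappa$ excludes very sparse binary networks.

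## Supplementary Materials

Call a random vector $z$ *sub-Gaussian* if $\mathbb Ee^{\langle a,z\rangle}\le e^{C\|a\|^2}$ for all $a$. In the proofs of Theorems 1 and 2 we intersect boundedly many events, each of probability at least $1-Ce^{-s}$. Under (A), $\|\bar M\|_F\le p$, so (2) gives $pr+T\le p^2/K$.

### A. Preliminary Results

We use two deterministic facts. Let $A$ have rank at most $r$, and let $L=H_r(A+N)$. Expanding $\|L-A-N\|_F^2\le\|N\|_F^2$ gives
$$\|L-A\|_F\le2\max\{\langle N,F\rangle:\operatorname{rank}F\le2r,\ \|F\|_F\le1\}\le2\sqrt{2r}\,\|N\|. \tag{5}$$
If $\hat P$ projects onto the $r$ leading left singular vectors of $M+N$, Weyl's inequality gives $\|(I-\hat P)M\|\le2\|N\|$. Hence
$$\|\hat P-P_*\|\le2\|N\|/\delta. \tag{6}$$

**Lemma 1.** *Let $\mathcal Z$ have independent sub-Gaussian edge series $z_{ij}$, let $B$ be a block, and let $F$ be a fixed matrix. For $t\ge1$, each of the following bounds holds with probability at least $1-2e^{-t}$.*

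*(a) For sub-Gaussian $z$: $\|Fz\|\le C(\|F\|_F+\sqrt t\|F\|)$.*

*(b) For fixed $w$: $\|\mathcal Z_B(w)\|\le C\sqrt{p+t}\,\|w\|$. For all $w$ simultaneously: $\|\mathcal Z_B(w)\|\le C\sqrt{p+T+t}\,\|w\|$.*

*(c) For all $L$ of rank at most $3r$: $\|F\mathcal Z_B^\top(L)\|\le C(\|F\|_F+\sqrt{pr+t}\,\|F\|)\|L\|_F$.*

*(d) If $T+t\le p^2$: $\|p^{-2}\sum_B(z_{ij}z_{ij}^\top-\mathbb Ez_{ij}z_{ij}^\top)\|\le C\sqrt{T+t}/p$.*

*(e) Let $Z_1,Z_2$ be independent matrices with at most $n$ columns, such that $Z_ia$ is sub-Gaussian for every unit $a$. Then $\|Z_1^\top FZ_2\|\le C(\sqrt{n+t}\,\|F\|_F+(n+t)\|F\|)$.*

*Proof.* Part (a) is the inequality of Hsu et al. (2012). For unit $w$ and $\|L\|_F=1$, the scalar $\langle\mathcal Z_B(w),L\rangle$ is sub-Gaussian. A union bound over $1/8$-nets of spheres gives (b).

The matrices of rank at most $3r$ and unit Frobenius norm have a $1/4$-net of size $e^{Cpr}$ (Candès and Plan, 2011, Lemma 3.1). A difference of two such matrices splits into two matrices of rank at most $3r$, neither larger in norm than the difference. So the supremum in (c) is at most twice the maximum over the net, to which we apply (a).

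Part (d) is Bernstein's inequality for $\sum_B\langle z_{ij},w\rangle^2$ over a net of unit vectors $w$.

For (e), fix unit $a,b$ and let $t'=C(n+t)$. Conditioning on $Z_2$ and then using (a) gives
$$|a^\top Z_1^\top FZ_2b|\le C\sqrt{t'}\,\|FZ_2b\|\le C\sqrt{t'}(\|F\|_F+\sqrt{t'}\|F\|)$$
outside an event of probability $4e^{-t'}$. A union bound over nets finishes the proof. ∎

We write $\xi=C\sqrt{pr+T}$ for the constant in (c) when $F=I$ and $t=p$. Let $\Sigma_B=p^{-2}\sum_B\operatorname{Cov}(\varepsilon_{ij})$, and let $V_a$ consist of the rows of $V_*$ in $I_a$.

**Lemma 2.** *Assume (A) and (2). With probability at least $1-Ce^{-s}$, we have $c\Sigma\preceq\Sigma_B\preceq\kappa\Sigma$ for $B\in\{15,25\}$. If $\mu(s+\log r)\le1/K$, then also $V_a^\top V_a\succeq I/16$ for all $a$, and for distinct $a,b,g\in\{1,\dots,8\}$,*
$$|\operatorname{tr}(M_{ab}M_{bg}M_{ga})-8^{-3}\tau(M)|\le8^{-4}\rho(M)^3,$$
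$$|\operatorname{tr}(M_{13}M_{32}M_{24}M_{41})-8^{-4}\operatorname{tr}M^4|\le8^{-5}\rho(M)^4.$$

*Proof.* The matrix $\Sigma^{-1/2}\Sigma_B\Sigma^{-1/2}$ is at most $\kappa I$ and has mean $(p-1)I/(64p)$. Relabeling one node changes it by at most $2\kappa/p$ in norm. By the matrix bounded differences inequality (Tropp, 2012, Corollary 7.5), a downward deviation of size $t$ has probability at most $Te^{-pt^2/(32\kappa^2)}$. Take $t=1/256$ and use $T\le p^2$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\Pr(V_a^\top V_a\not\succeq I/16)\le re^{-1/(64\mu)}$.

By Cauchy–Schwarz, $(M^2)_{ii}^2\le(P_*)_{ii}(M^4)_{ii}$. Therefore
$$\sum_iM_{ii}^4\le\sum_i(M^2)_{ii}^2\le\mu\operatorname{tr}M^4. \tag{7}$$
In either cycle sum, of length $j\in\{3,4\}$, the terms containing node $i$ form a quadratic form in the $i$th column of $M$. Their sum is at most $\|M\|^{j-2}(M^2)_{ii}$ in absolute value. By (7), the squared bounded differences sum to at most $4\mu\rho(M)^{2j}$. McDiarmid's inequality places each cycle sum within $8^{-6}\rho(M)^j$ of its mean, with probability at least $1-2e^{-c/\mu}$.

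For $j=3$ the mean is $8^{-3}\tau(M)$. For $j=4$ it is $8^{-4}$ times the sum over four distinct nodes. Let $M_0$ be $M$ with its diagonal deleted. That sum differs from $\operatorname{tr}M_0^4$ by at most $2\sum_i(M^2)_{ii}^2$, and $\|M-M_0\|_{S_4}\le\mu^{1/4}\|M\|_{S_4}$ by (7). So it equals $(1+O(\mu^{1/4}))\operatorname{tr}M^4$. ∎

On the second event, each block $M_{ab}$ has $r$th singular value at least $\delta/16$, and $\|M_{ab}\|_F\ge\|M\|_F/16$.

If $M\succeq0$, Chebyshev's sum inequality gives $M_{ii}(M^2)_{ii}\le\mu(M^3)_{ii}$. Since $\operatorname{tr}M^3-\tau(M)=3\sum_{i\ne j}M_{ii}M_{ij}^2+\sum_iM_{ii}^3$, we get $(1-3\mu)\operatorname{tr}M^3\le\tau(M)\le\operatorname{tr}M^3$. This proves the Schatten norm comparison stated after Theorem 2.

**Lemma 3.** *Assume (A) and (2), and condition on the partition and on block $15$. With probability at least $1-Ce^{-s}$, the remaining edges satisfy*
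$$y_{ij}=\tilde M_{ij}\tilde u+z_{ij},\qquad\tilde M=\chi\bar M,\qquad\chi\ge c,$$
*where $\tilde u$ is a unit vector and the $z_{ij}$ are independent and sub-Gaussian. If $\mu(s+\log r)\le1/K$, then also $\chi\le C$.*

*Proof.* Stack the vectors $\Sigma^{-1/2}x_{ij}$ of block $15$ as the rows of $X=mu^\top+Z$, where $m=\operatorname{vec}M_{15}$ and $\|u\|=1$. Lemmas 1(d) and 2 give $\|Zw\|\asymp p\|w\|$ for all $w$.

The component of $Zw$ along $m$ has norm at most $\xi\|w\|$, and $\xi\le Cp/\sqrt K$. Projecting away from $m$ therefore shows $\|Xw\|\ge cp\|w\|$. It follows that $\|m\||\langle u,w\rangle|\le\|Xw\|+\|Zw\|\le C\|Xw\|$. With the triangle inequality, this gives
$$\Sigma^{-1/2}S_{15}\Sigma^{-1/2}\asymp I+p^{-2}\|m\|^2uu^\top$$
in the semidefinite order.

Hence $S_{15}\succeq c\Sigma$, so $z_{ij}=S_{15}^{-1/2}\varepsilon_{ij}$ is sub-Gaussian. Also $u_*^\top S_{15}^{-1}u_*\asymp u_*^\top\Sigma^{-1}u_*/(1+\|m\|^2/p^2)$. Finally, $\|m\|\le\|M\|_F$ always, and $\|m\|\ge\|M\|_F/16$ under the condition on $\mu$. ∎

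### B. Contraction of Algorithm 1

Replacing $x_{ij}$ by $Fx_{ij}$, with $F$ invertible, replaces $w^{(k)}$ by $F^{-\top}w^{(k)}$ and leaves $L^{(k)}$ unchanged. We may therefore analyze the weighted iteration in standardized coordinates. We identify matrices with their vectorizations.

**Lemma 4.** *Let the edge series of $B$ be the rows of $X=mu^\top+Z$, where $\|u\|=1$, $\operatorname{rank}m\le r$ and $\Delta=\|m\|$. Suppose that $\|Z^\top L\|\le\xi\|L\|_F$ whenever $\operatorname{rank}L\le3r$, and that*
$$\|p^{-2}Z^\top Z-I\|\le\omega,\qquad\xi/\Delta+\xi/p\le\omega\le1/50 .$$
*Let $\operatorname{rank}L^{(0)}\le2r$ and $\angle(L^{(0)},m)\le60^\circ$. Then $e_k=\operatorname{dist}(m,\mathbb RL^{(k)})$ and $t_k=\tan\angle(w^{(k)},u)$ satisfy*
$$t_k\le9\omega(1+e_{k-1}/p),\qquad e_k\le3\xi+e_{k-1}/100 .$$
*For the unweighted iteration, the displayed hypotheses can be replaced by $\xi/\Delta\le\omega\le1/50$, and then $t_k\le4\omega$ and $e_k\le3\xi$.*

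*Proof.* Let $\ell=L^{(k-1)}/\|L^{(k-1)}\|_F$, $b=X^\top\ell$, $m'=(I-\ell\ell^\top)m$ and $e=\|m'\|=e_{k-1}$. Since $b=\langle m,\ell\rangle u+Z^\top\ell$,
$$\tan\angle(b,u)\le\frac{\xi}{\Delta/2-\xi}\le\frac{4\xi}{\Delta}.$$
This is the bound on $t_k$ in the unweighted case.

In the weighted case, consider the residual Gram matrix
$$R=X^\top X-bb^\top=e^2uu^\top+u(Z^\top m')^\top+(Z^\top m')u^\top+Z^\top Z-(Z^\top\ell)(Z^\top\ell)^\top .$$
Put $\gamma=(1+e^2/p^2)^{1/2}$ and $W=I-(1-\gamma^{-1})uu^\top$, so that $W(I+e^2uu^\top/p^2)W=I$. Since $m'$ has rank at most $3r$, the matrix $R'=p^{-2}WRW$ satisfies
$$\|R'-I\|\le\frac{2\xi e}{p^2\gamma}+\omega+\frac{\xi^2}{p^2}\le4\omega .$$
Thus $R\succ0$. By Sherman–Morrison, $w^{(k)}\propto R^{-1}b\propto W(R')^{-1}Wb$.

Multiplication by $W$ multiplies the tangent of the angle to $u$ by $\gamma$. As $\gamma\le1+\Delta/p$, we have $\tan\angle(Wb,u)\le4\omega$. Multiplication by $(R')^{-1}$ turns a vector by at most $\arcsin4\omega$, after which the tangent is at most $9\omega$. The last factor $W$ gives $t_k\le9\omega\gamma\le9\omega(1+e/p)$.

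Now scale $w^{(k)}$ so that $\langle w^{(k)},u\rangle=1$. Then $Xw^{(k)}=m+Zw^{(k)}$, and (5) gives $e_k\le2\xi\|w^{(k)}\|\le2\xi(1+t_k)$. This proves both bounds on $e_k$. They imply $e_k<\Delta/2$, so the angle condition holds at the next step. ∎

In both applications below, $e_0\le\Delta\le C\|M\|_F$. Our choice of $k$ then gives
$$e_k\le C\xi,\qquad t_k\le C\omega. \tag{8}$$
The lemma is deterministic, so $L^{(0)}$ may depend on the data in $B$.

### C. Proof of Theorem 1

**Initialization.** Use the representation in Lemma 3. Under (A′) it holds with $\chi=1$ after dividing the data by $\sigma$. The two diagonal blocks in step 2 do not meet block $15$.

Put $\theta=\operatorname{tr}\tilde M$ and $\lambda=\|\tilde M\|_F/\sqrt r\le\theta$. Conditions (2) and (3) give $\lambda^2\ge cKp$ and $\theta\lambda\ge cK(p\sqrt{T_s}+T)$. In particular, $\theta^2\ge cKps$. Since $w_0=\theta\tilde u+\sum_iz_{ii}$, Lemma 1(a) yields
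$$\langle w_0,\tilde u\rangle\ge\theta/2,\qquad\|w_0\|\le\theta+C\sqrt{pT_s}.$$

The off-diagonal noise in the two blocks is independent of $w_0$. By Lemma 1(b), it contributes at most $C\sqrt p\|w_0\|$ in operator norm.

For the diagonal, write $\langle z_{ii},w_0\rangle=\|z_{ii}\|^2+\langle z_{ii},w_0-z_{ii}\rangle$, where $w_0-z_{ii}$ is independent of $z_{ii}$. Lemma 1(a) with $t=p$ and a union bound over $i$ bound all these entries by $C(T+p+\sqrt p\|w_0\|)$.

After division by $\langle w_0,\tilde u\rangle$, the noise in each block thus has operator norm at most
$$C\sqrt p+C(p\sqrt{T_s}+T)/\theta\le C\lambda/\sqrt K .$$
By (5), a multiple of $L^{(0)}$ lies within Frobenius distance $C\|\tilde M\|_F/\sqrt K$ of the block-diagonal part $M'$ of $\tilde M$.

Let $J$ be the diagonal sign matrix of the two halves. As $\tilde M\succeq0$,
$$2\|M'\|_F^2-\|\tilde M\|_F^2=\langle\tilde M,J\tilde MJ\rangle\ge0 .$$
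So $\angle(M',M)\le45^\circ$, and hence $\angle(L^{(0)},M)\le60^\circ$. For the supplied start $u_0$, inequality (5) gives $e_0\le4\xi$, with the same conclusion.

**Principal network.** Now standardize by $\Sigma^{-1/2}$, and let $u$ and $\mathcal Z$ denote the unit loading and the noise in these coordinates. The average noise covariance over the full array is $I+O(1/p)$. By Lemma 1(c,d), Lemma 4 applies with $\Delta=\|M\|_F$ and $\omega=C\eta$. Under (A′), only Lemma 1(c) is needed.

By (8), a multiple of $\mathcal X(w^{(k)})$ equals $Y+\mathcal Z(h)$ with $\|h\|\le C\eta$, where $Y=M+\mathcal Z(u)$ is a multiple of the oracle matrix. Lemma 1(b) gives $\|\mathcal Z(u)\|\le C\sqrt p\le\delta/4$ and $\|\mathcal Z(h)\|\le C\eta\sqrt{p+T}$. The two operator norm bounds follow from (6).

For the oracle comparison we use a curvature argument like that of Vu and Lei (2013). Form $O$ from $Y$, and $\hat O$ from $Y+\mathcal Z(h)$, by replacing the $r$ leading singular values by one and the others by zero. The $r$th singular value gap of $Y$ is at least $\delta/2$. By von Neumann's trace inequality, $O$ therefore maximizes $\langle Y-\delta O/2,\cdot\rangle$ over rank-$r$ partial isometries. Likewise $\hat O$ maximizes $\langle Y+\mathcal Z(h),\cdot\rangle$. Hence
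$$\tfrac\delta4\|O-\hat O\|_F^2\le\langle Y,O-\hat O\rangle\le\langle\mathcal Z(h),\hat O-O\rangle\le\xi\|h\|\,\|O-\hat O\|_F .$$
It follows that $\|\hat P-P_{\rm or}\|_F=\|\hat O\hat O^\top-OO^\top\|_F\le8\xi\|h\|/\delta$.

**Loading.** Let $\ell_*=M_*/\|M_*\|_F$ and $\ell=\pm L^{(k)}/\|L^{(k)}\|_F$. By (8), the sign can be chosen so that $\|\ell-\ell_*\|_F\le C\eta$. In the original coordinates,
$$\mathcal X^\top(\ell)=\langle M_*,\ell\rangle u_*+\Sigma^{1/2}\mathcal Z^\top(\ell_*)+\Sigma^{1/2}\mathcal Z^\top(\ell-\ell_*).$$
The coefficient of $u_*$ is at least $\|M_*\|_F/2$. Bounding the other two terms by Lemma 1(a) and 1(c), with $F=\Sigma^{1/2}$, gives the stated result. ∎

### D. Proof of Theorem 2

Condition on the events of Lemmas 2 and 3. The cycle estimates of Lemma 2 are homogeneous, so they hold for $\tilde M$. With $\rho=\rho(\tilde M)$, we have
$$\rho^2\ge cKp\sqrt{T_s},\qquad\|\tilde M\|\le\rho,\qquad\|\tilde M\|_F\le\min(Cp,\ p^{1/4}\rho),\qquad\|\tilde M_{ag}\tilde M_{gb}\|_F\le\rho^2 .$$
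The last two bounds involving $\rho$ follow from Hölder's inequality for Schatten norms.

**Step 1: closing a cycle.** If $A$ is independent of blocks $ag$ and $gb$, then
$$\|Q_g(A)-\langle A,\tilde M_{ag}\tilde M_{gb}\rangle\tilde u\tilde u^\top\|\le Cp\sqrt{T_s}\,\|A\|\le C\rho^2\|A\|/K. \tag{9}$$
To see this, stack the two blocks to write $Q_g(A)=(m_1\tilde u^\top+Z_1)^\top F(m_2\tilde u^\top+Z_2)$ with $F=A\otimes I_{|I_g|}$. Here $\|F\|=\|A\|$, $\|F\|_F\le p\|A\|$ and $\|m_i\|\le Cp$. Lemma 1(a) bounds the two cross terms. Lemma 1(e), with $T+s\le p^2$, bounds $Z_1^\top FZ_2$.

**Step 2: paths of length two.** We have $G=\tilde M_{13}\tilde M_{32}+N$, where
$$N=\tilde M_{13}\mathcal Z_{32}(\tilde u)+\mathcal Z_{13}(\tilde u)\tilde M_{32}+\Big(\sum_{l\in I_3}\langle z_{il},z_{lj}\rangle\Big)_{ij}.$$
Apply Lemma 1(b) to the first two terms. Apply Lemma 1(e) to the third, with $n=p$ and an identity matrix of size $|I_3|T$. This gives
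$$\|N\|\le C(\rho\sqrt p+p\sqrt T)\le C\rho^2/\sqrt K,\qquad\|G\|\le2\rho^2 .$$
For a fixed matrix $F$, the first two terms of $\langle N,F\rangle$ are linear in the noise. The third is a bilinear form with matrix $F\otimes I_{|I_3|T}$. Lemma 1(a,e) and $s\le\sqrt p$ give
$$|\langle N,F\rangle|\le C(\rho\sqrt s+\sqrt{spT}+s)\|F\|_F\le Cp^{-1/4}\rho^2\|F\|_F/\sqrt K. \tag{10}$$

**Step 3: four-cycles.** Suppose $\rho^4=\operatorname{tr}\tilde M^4$. Lemma 2 and (10) give $\langle G,\tilde M_{14}\tilde M_{42}\rangle\ge c\rho^4$. The matrix $G$ is independent of blocks $14$ and $42$, and the error in (9) is at most $C\rho^4/K$. The argument for (6), in rank one, gives $\angle(v_\square,\tilde u)\le60^\circ$.

**Step 4: triangles.** Otherwise $\rho^3=|\tau(\tilde M)|$. Lemma 2 and (10) give $|\langle G,\tilde M_{12}\rangle|\asymp\rho^3$. We have
$$w_0=\langle G,\tilde M_{12}\rangle\tilde u+\mathcal Z_{12}^\top(G),$$
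where $G$ is independent of block $12$ and $\|G\|_F\le2\sqrt p\,\rho^2$. By Lemma 1(a), the noise term has norm at most $C\sqrt{pT_s}\,\rho^2$. Its component along $\tilde u$ is at most $C\sqrt{ps}\,\rho^2\le C\rho^3/\sqrt K$. Therefore
$$|\langle w_0,\tilde u\rangle|\asymp\rho^3,\qquad\sqrt p\,\|w_0\|\le C\rho^4/\sqrt K .$$

Block $34$ is independent of $w_0$. So $A=\mathcal Y_{34}(w_0)=\langle w_0,\tilde u\rangle\tilde M_{34}+\mathcal Z_{34}(w_0)$ satisfies $\|A\|\le C\rho^4$. Using Lemma 2 again,
$$|\langle A,\tilde M_{35}\tilde M_{54}\rangle|\ge c\rho^6-C\sqrt s\,\|w_0\|\rho^2\ge c\rho^6/2 .$$
The matrix $A$ is independent of blocks $35$ and $54$, and the error in (9) is at most $C\rho^6/K$. Hence $\angle(v_\triangle,\tilde u)\le60^\circ$.

**Step 5: selection and iteration.** By (5), one of the two candidates $L$ satisfies $\operatorname{dist}(\tilde M_{25},\mathbb RL)\le4\xi$. For every $L$ of rank at most $r$, the selection criterion is within $\xi$ of $|\langle\tilde M_{25},L\rangle|/\|L\|_F$. Thus
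$$\cos\angle(L^{(0)},M_{25})\ge1-6\xi/\|\tilde M_{25}\|_F\ge1-C\eta\ge1/2 .$$
The exhaustive maximizer satisfies the same inequality, because $\tilde M_{25}$ is one of its candidates. It does not need Steps 1–4, which are the only steps that use (4).

Apply Lemma 4 to block $25$, standardized by $\Sigma_{25}^{-1/2}$. Since $\Sigma_{25}\asymp\Sigma$, its hypotheses hold with $\Delta\asymp\|M\|_F$ and $\omega=C\eta$. By (8), $t_k\le1$. In the original coordinates, this implies
$$\langle w,u_*\rangle^2\ge c\,(w^\top\Sigma w)(u_*^\top\Sigma^{-1}u_*). \tag{11}$$

**Step 6: estimation.** The output is unaffected by rescaling $w$, so take $\langle w,u_*\rangle=(u_*^\top\Sigma^{-1}u_*)^{1/2}$. Then $w^\top\Sigma w\le C$ by (11). The filter $w$ depends only on edges inside $I_0$. Lemma 1(b) therefore gives $\|\mathcal X_{ab}(w)-M_{ab}\|\le C\sqrt p$ for distinct $a,b\in\{0,6,7,8\}$.

Let $H=H_r(\mathcal X_{a'b'}(w))$. Then $\|H-M_{a'b'}\|\le C\sqrt p$ and $\|H^+\|\le C/\delta$. The matrices $R_1=V_aV_{a'}^+$ and $R_2=(V_bV_{b'}^+)^\top$ have norm at most $4$, and
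$$M_{ab'}=R_1M_{a'b'},\qquad M_{a'b}=M_{a'b'}R_2,\qquad M_{ab}=R_1M_{a'b'}R_2 .$$
So for some $N_1,N_2$ of norm at most $C\sqrt p$,
$$\hat M_{ab}=(R_1H+N_1)H^+(HR_2+N_2)=R_1HR_2+R_1HH^+N_2+N_1H^+HR_2+N_1H^+N_2 .$$
Hence $\|\hat M-M\|\le C(\sqrt p+p/\delta)\le C\sqrt p$, and (6) gives the bound for $\hat P$.

Finally, $\hat M_{67}$ has rank at most $r$, so $\|\hat M_{67}-M_{67}\|_F\le C\sqrt{pr}\le\|M_{67}\|_F/2$. Thus $\ell=\hat M_{67}/\|\hat M_{67}\|_F$ satisfies $\langle(M_*)_{67},\ell\rangle\ge c\|M_*\|_F$. It is also independent of block $67$. Lemma 1(a) bounds the noise in $\mathcal X_{67}^\top(\ell)$ by $C(\operatorname{tr}\Sigma+s\|\Sigma\|)^{1/2}$, which gives the bound for $\hat u$. ∎

### E. Proof of Theorem 3

**(i)** Index the pairs $i<j$ by $e$. Write $m_e=(M_*)_{ij}=\gamma_i^\top\Lambda\gamma_j/p$, where the $\gamma_i$ are the rows of $\Gamma$. Define polynomials $h_n$ by $e^{ty-\beta t^2/2}=\sum_nh_n(y)t^n/n!$. Then
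$$\mathbb E_{\mathbb P}\big[e^{\langle a,x_e\rangle-\|a\|^2/2}\mid\Gamma,u_*\big]=\sum_nh_n(m_e)\langle a,u_*\rangle^n/n!.$$
Let $\mathrm{He}_\nu$ be the product Hermite polynomial with multi-index $\nu=(\nu_{et})$, and put $\alpha_e=\sum_t\nu_{et}$. Comparing coefficients gives
$$\mathbb E_{\mathbb P}\mathrm{He}_\nu=b_\alpha\,\mathbb E\prod_{e,t}u_{*t}^{\nu_{et}},\qquad b_\alpha:=\mathbb E\prod_eh_{\alpha_e}(m_e).$$
The polynomials $\mathrm{He}_\nu/\sqrt{\nu!}$ are orthonormal under $\mathbb Q$. Let $u'$ be an independent copy of $u_*$. Cauchy–Schwarz and the multinomial theorem give
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{n=1}^D\mathbb E\langle u_*,u'\rangle^n\sum_{|\alpha|=n}\frac{b_\alpha^2}{\alpha!}. \tag{12}$$

View $\alpha$ as a loopless multigraph with $n$ labeled edges. By Wick's formula, $\mathbb E\prod_em_e^{\alpha_e}$ is a sum over pairings of the half-edges at each node. Each pairing splits the edges into circuits. Its weight is the product of $\operatorname{tr}\Lambda^j/p^j$ over these circuits, where $j$ is the circuit length. There are no circuits of length one. A circuit of length two consists of two parallel edges and has weight $\beta$.

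The polynomial $h_j(y)$ equals $\sum_\pi(-\beta)^{|\pi|}y^{j-2|\pi|}$, summed over the partial matchings $\pi$ of $j$ objects. In $b_\alpha$, each pairing is therefore counted once for each subset $\pi$ of its two-circuits, with sign $(-1)^{|\pi|}$. These signs cancel unless the pairing has no two-circuit.

For every $j\ge3$ we have $|\operatorname{tr}\Lambda^j|\le\rho_\Lambda^j$. Hence $|b_\alpha|\le N_\alpha(\rho_\Lambda/p)^n$, where $N_\alpha$ is the number of pairings.

Let $g,g'$ be independent $N(0,I_p)$ vectors. Then $N_\alpha=\mathbb E\prod_{i<j}(g_ig_j)^{\alpha_{ij}}$. Every Gaussian monomial has nonnegative mean, so
$$\sum_{|\alpha|=n}\frac{N_\alpha^2}{\alpha!}=\frac{\mathbb E(\sum_{i<j}g_ig_jg_i'g_j')^n}{n!}\le\frac{\mathbb E\langle g,g'\rangle^{2n}}{2^nn!}\le\mathbb E\|g\|^{2n}\le(3p)^n .$$
The moment $\mathbb E\langle u_*,u'\rangle^n$ vanishes for odd $n$ and is at most $(n/T)^{n/2}$ for even $n$. The sum in (12) is thus at most $q^2+q^4+\dots\le4q^2$.

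**(ii)** With probability tending to one, $\|\Gamma^\top\Gamma/p-I\|=o(1)$ and $\max_i\|\gamma_i\|^2\le C(r+\log p)$. This gives the claim on $\mu$. Ostrowski's theorem on congruent matrices gives the claim on the eigenvalues. It follows that $\bar M=(1+o(1))M_*$ and $\operatorname{tr}M_*^4=(1+o(1))\operatorname{tr}\Lambda^4$.

The count $\tau(M_*)$ is an unnormalized U-statistic with kernel $m_{12}m_{23}m_{31}$ and mean $(1+o(1))\operatorname{tr}\Lambda^3$. Given one row, the kernel has conditional mean $p^{-3}\gamma_1^\top\Lambda^3\gamma_1$. Given two rows, it has conditional mean $p^{-3}(\gamma_1^\top\Lambda\gamma_2)(\gamma_1^\top\Lambda^2\gamma_2)$. Grouping pairs of triangles by their number of shared nodes, and using Gaussian moment bounds, gives
$$\operatorname{Var}\tau(M_*)\le C\Big(\frac{\rho_\Lambda^6}{p}+\frac{\|\Lambda\|_F^2\rho_\Lambda^4}{p^2}+\frac{\|\Lambda\|_F^6}{p^3}\Big)\le\frac{C\rho_\Lambda^6}{p},$$
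since $\|\Lambda\|_F\le p^{1/4}\rho_\Lambda$. Chebyshev's inequality completes the proof.

**(iii)** Set the diagonal of $\mathcal X$ to zero and compute $\max_{\|w\|=1}\|\hat P\mathcal X(w)\|_F$, which is a largest singular value. Under $\mathbb Q$, Lemma 1(c) bounds it by $\xi$, simultaneously for all rank-$r$ projectors.

Under $\mathbb P$, take $w=u_*$. Since $\|\operatorname{diag}M_*\|_F\le\sqrt\mu\|M_*\|_F$, the statistic is at least $(1/2-\sqrt\mu)\|M_*\|_F-\xi$ with probability tending to one. Thresholding at $\|\Lambda\|_F/4$ gives the test. ∎

### F. Proof of Proposition 4

**1.** At least half of the $(p-r)\times r$ sign matrices have norm at most $C\sqrt p$. Greedy packing in Hamming distance, followed by rescaling, gives $e^{cpr}$ matrices $F$ with $\|F\|\le1$ and pairwise Frobenius distances at least $c\sqrt r$.

Let $\epsilon\le1/2$. Write the SVD of $\epsilon F$ as $\sum_{l\le r}\sin\phi_l\cos\phi_l\,a_lb_l^\top$ with $\phi_l\in[0,\pi/4]$. Let $P_F$ project onto the span of the vectors $(\cos\phi_l\,b_l,\ \sin\phi_l\,a_l)$. Its lower left block is $\epsilon F$, and $\|P_F-P_0\|_F^2=2\sum_l\sin^2\phi_l\le4\epsilon^2r$.

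These projectors are $c\epsilon\sqrt r$-separated, and the pairwise Kullback–Leibler divergences are at most $8\delta^2\epsilon^2r$. Apply Fano's inequality with $\epsilon=c\sqrt p/\delta$.

**2.** Let $(\sigma_t^2,v_t)$ be the eigenpairs of $\Sigma$ in decreasing order, and let $a^2=\sum_{t<T}\sigma_t^2/\|M_*\|_F^2\le1/4$. For signs $\zeta_t$, put
$$u_\zeta=\sqrt{1-a^2}\,v_T+\sum_{t<T}\zeta_t\sigma_tv_t/\|M_*\|_F .$$
Flipping one sign has divergence at most $2$. Moreover,
$$2\sin^2\angle(\hat u,u_\zeta)\ge\sum_{t<T}\Big(\langle\hat u,v_T\rangle\langle\hat u,v_t\rangle-\zeta_t\sqrt{1-a^2}\,\sigma_t/\|M_*\|_F\Big)^2 .$$
Assouad's lemma gives risk at least $ca^2$, and $a^2\ge\operatorname{tr}\Sigma/(2\|M_*\|_F^2)$.

**3.** Let $n=p(p+1)/2$, and let $Z_1,\dots,Z_T$ be independent $N(0,I_n)$ slices. Set $X_t=Z_t$ for $t<T$, and
$$X_T=\delta P_*+Z_T+\sum_{t<T}b_tZ_t .$$
For every $b$, this is model (1) with $u_*$ the last coordinate vector and $u_*^\top\Sigma^{-1}u_*=1$.

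Draw $b\sim N(0,a^2I)$. Given the first $T-1$ slices, $X_T$ is Gaussian with mean $\delta P_*$ and covariance $I+a^2\sum_{t<T}Z_tZ_t^\top$. The sum is almost surely nonsingular, because $T-1\ge n$. By dominated convergence, the total variation distance between the data laws for any two choices of $P_*$ tends to zero as $a\to\infty$. Taking two projectors with orthogonal ranges proves the claim. ∎
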